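# One Design, Many Datasets: What Superposition Forbids in Flow and Field Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

In Conditional Flow Matching (CFM) and Interaction Field Matching (IFM), the conditional fields are designed once and then trained on many datasets. The global field is linear in the data, while the transport map is not. We ask: **which transport maps can one design produce simultaneously on several datasets?**

We answer this completely for finite families of maps that are compactly supported modifications of a diffusion encoder–decoder. In dimension at least three, CFM realizes all of them. In the plane there is exactly one obstruction: the mean winding of the map must be quadratic in the data.

Optimal transport violates this condition. Consequently, there are four smooth datasets such that every regular planar CFM, and every regular isotropic CFM in higher dimension, stays away from the optimal map on one of them. The error is at least a constant divided by the root-mean-square Jacobian of the generator. Minibatch pairing of any fixed size only increases the number of datasets needed.

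Finally, general IFM removes the planar obstruction, without reversing orientation or leaving the region between the plates.

## 1 Introduction

CFM [2, 3] builds a generative ODE by averaging conditional probability paths. IFM [4] builds one by superposing divergence-free fields in a space with one extra coordinate. Shlenskii et al. [1] identified CFM with the forward-only part of IFM. They also separated the two frameworks: a field line that overshoots the target plate and returns can reverse orientation, which a flow cannot do.

Orientation is a property of one map. A conditional flow, however, is a recipe meant to serve many datasets, and in field variables this recipe is linear. Hence our question: *what relations does linearity force between the maps that one recipe produces on different datasets?* **Our contributions** are the following.

- **A classification (§3).** For local families of maps, defined in §2.2, the only relations in the plane are those of a quadratic form, the helicity of the global field. There are none in dimension $D\ge3$.
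- **An obstruction to optimal transport (§4).** We prove a trade-off between closeness to the Brenier map and the size of the generator's Jacobian. Its constant does not depend on the interpolant, the noise or the schedule.
- **A second separation of CFM from IFM (§5).** Superposition of general interaction fields can create trapped field lines. These let IFM realize every planar local family.

Earlier negative results concern a particular path or a particular geometric requirement. The heat-flow map need not be optimal [5, 6], iterated rectification can stall at nonoptimal couplings [7], and straight flows from unpaired data meet obstructions [8]. An interpolant optimized for one given pair of distributions can, by contrast, recover optimal transport [9]. Our lower bound allows the design to be chosen with full knowledge of the test datasets.

## 2 Preliminaries: designs, maps and winding

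We place the source at $t=0$ and the target at $t=1$, reversing the time convention of [1]. The standard Gaussian density on $\mathbb R^D$ is $\varphi$, and $D\ge2$.

### 2.1 Designs

**Definition (Design).** A *design* assigns, measurably, to each pair $c=(x_0,x_1)$ an interaction field $E^c=(J^c_t,p^c_t)$ on the slab $\mathbb R^D\times(0,1)$. This is a divergence-free field of unit flux whose lines, up to zero flux, run from $(x_0,0)$ to $(x_1,1)$. It is a *CFM design* if $p^c_t>0$. By [1], it is then a conditional flow with velocity $J^c_t/p^c_t$.

**Generative dynamics.** A dataset is a coupling $\gamma$ of a source and a target. Its global field is
$$E^\gamma=(J_t^\gamma,p_t^\gamma)=\int E^c\,d\gamma(c),$$
and its transport map $F$ follows the lines of $E^\gamma$.

We call a CFM design *admissible* at $\gamma$ if it satisfies Appendix A.1. In the plane this asks for a well-defined flow, bounded densities, finite expected path length, and an injective $C^1$ transport map.

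*Remark.* Our negative results use only admissibility and the linearity of $\gamma\mapsto E^\gamma$. They therefore also cover one-sided designs with a fixed prior.

### 2.2 Local families

Let $\mathcal P$ be the set of laws $\kappa*\mathcal N(0,\sigma^2I)$ with $\kappa$ compactly supported and $\sigma>0$. Fix distinct couplings $\gamma_1,\dots,\gamma_n$ with marginals in $\mathcal P$.

**Instantiation (Encoder–decoder).** Move $\delta_{x_0}$ to $\varphi$ along $\mathcal N(x_0\cos\omega,\ \sin^2\!\omega\, I)$, $0\le\omega\le\pi/2$. Then run the same path backwards to $\delta_{x_1}$, as in [10]. On $\gamma_i$ this design gives a map $Q_iP_i$, where $P_i$ sends the source to $\varphi$ and $Q_i$ sends $\varphi$ to the target.

**Definition (Local family).** Let $\mathcal G$ be the group of time-one maps of smooth, compactly supported, $\varphi$-preserving isotopies. A *local family* consists of maps
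$$G_i=Q_i\,g_i\,P_i,\qquad g_i\in\mathcal G .$$
In the plane, these are all the diffeomorphisms that have the correct marginals and agree with $Q_iP_i$ outside a compact set (Appendix A.3).

### 2.3 Mean winding

Identify $\mathbb R^2$ with $\mathbb C$. For a continuous, injective, orientation-preserving map $F$, let $\theta_F(a,a')$ be a continuous argument of
$$\frac{F(a)-F(a')}{a-a'},\qquad a\ne a'.$$
It is unique up to a constant in $2\pi\mathbb Z$.

**Definition (Mean winding).** For independent source samples $A,A'$, put
$$W(F)=\mathbb E\,\theta_F(A,A')\in\mathbb R/2\pi\mathbb Z .$$
We write $\equiv$ for equality modulo $2\pi$.

This is a classical quantity. For area-preserving maps of the disc, Fathi and Gambaudo–Ghys identified it with the Calabi invariant [11, 12]. For magnetic fields between two planes, average winding is a form of helicity [13]. Proposition 3.1 adapts these identities to our setting. The new results are its converse and its consequences.

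> **Summary.** Each dataset gives a map, and each planar map gives an angle. Three questions follow.
> 1. Which families of maps come from one CFM design? (§3)
> 2. Can such a family be close to optimal transport? (§4)
> 3. Does general IFM give more families? (§5)

## 3 The families realized by one conditional flow

Proofs for this section are in Appendix A.

**Proposition 3.1 (Winding equals helicity).** *Let $D=2$, and let a CFM design be admissible at $\gamma$ with transport map $F$. Then*
$$W(F)\equiv H(\gamma):=2\int_0^1\!\!\iint\frac{(x-x')\times J^\gamma_t(x)}{|x-x'|^2}\,p^\gamma_t(x')\,dx\,dx'\,dt. \tag{1}$$
*If the design is admissible at each $\gamma_i$ and $\sum_i a_i\,\gamma_i\otimes\gamma_i=0$, then $\sum_i a_iH(\gamma_i)=0$.*

Define the subspace
$$V=\Big\{a\in\mathbb R^n:\sum_i a_i\,\gamma_i\otimes\gamma_i=0\Big\}^{\perp}.$$
It consists of the value lists of quadratic forms on the datasets. Call a planar family *balanced* if $(W(G_i))_i\in V+2\pi\mathbb Z^n$.

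**Theorem 3.2 (Classification).** *Let $(G_i)$ be a local family.*

1. *If $D\ge3$, one admissible CFM design has transport map exactly $G_i$ on $\gamma_i$ for every $i$.*
2. *If $D=2$, such a design exists if and only if the family is balanced.*

**Example (Four mixtures).** Let $D=2$, and let $\mu_w=w\mu^-+(1-w)\mu^+$ mix two distinct Gaussians with identity covariance. Take $\gamma_j=\varphi\otimes\mu_{j/3}$ for $j=0,\dots,3$. Any three maps of a local family can be prescribed freely. All four can be prescribed exactly when
$$W(G_0)-3W(G_1)+3W(G_2)-W(G_3)\equiv0. \tag{2}$$

## 4 An obstruction to optimal transport

A *pairing of batch size $B$* draws $B$ independent samples from each marginal and returns a training pair by a fixed, possibly random, rule. Independent pairing has $B=1$. Minibatch optimal transport [3, 14] is the usual example with $B>1$.

A design or pairing is *isotropic* if it commutes with orthogonal transformations. Below, $\|\cdot\|_2$ is the norm of $L^2(\varphi)$. Proofs are in Appendix B.

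**Theorem 4.1 (Accuracy–Jacobian trade-off).** *For every $D\ge2$ and $B\ge1$ there are targets $\mu_0,\dots,\mu_{2B+1}\in\mathcal P$ and a constant $c>0$ with the following property. Let $G_j$ be the Brenier map from $\varphi$ to $\mu_j$. Take any CFM design and any pairing of batch size $B$, both isotropic if $D\ge3$. If the design is admissible at the resulting couplings, its transport maps satisfy*
$$\max_j\ \|F_j-G_j\|_2\,\|\nabla F_j\|_2\ \ge\ c. \tag{3}$$

A term with $F_j=G_j$ counts as zero, so exact optimality on all the datasets is excluded. The mechanism is that the mean winding of the Brenier map is not polynomial in the mixture weight.

The product in (3) is the correct scale for this obstruction.

**Proposition 4.2 (The trade-off is attained).** *For every planar local family there is $C$ such that, for all small $\varepsilon>0$, some admissible CFM design satisfies*
$$\|F_i-G_i\|_2\le\varepsilon,\qquad\|\nabla F_i\|_2\le C/\varepsilon\qquad\text{for all }i,$$
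*with norms taken under the respective sources. For local families violating (2), the lower bound (3) also holds.*

## 5 Beyond forward-only: trapped lines

We now let the last component of a conditional field change sign. The proof is in Appendix C.

**Theorem 5.1 (IFM realizes every local family).** *Let $D=2$ and let $(G_i)$ be any local family. There is an IFM design with these properties.*

1. *Each conditional field is smooth in the open slab, and all its lines connect its two particles inside the slab.*
2. *Each global field $E^{\gamma_i}$ is smooth and nowhere zero on the closed slab.*
3. *For each $i$ and every $x$ outside one closed curve, the line of $E^{\gamma_i}$ from $(x,0)$ ends at $(G_i(x),1)$.*

Although no conditional field has trapped lines, their average can. The trapped region receives no samples and carries the helicity that the transport map lacks.

**Corollary 5.2 (Separation without orientation reversal).** *Every unbalanced local family is realized almost everywhere by one IFM design, and by no admissible CFM design.*

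Indeed, admissible CFM maps are continuous. Agreement almost everywhere would therefore be agreement everywhere, contradicting Theorem 3.2.

## 6 Takeaways

> **Takeaway 1 (Expressiveness across datasets).** For finite local families, superposition imposes one scalar law on planar CFM and none in higher dimension.

The map depends nonlinearly on the data, and commutators of flows exploit this nonlinearity to treat datasets separately. Mean winding survives because commutators have none.

> **Takeaway 2 (A limit to path design).** With bounded Jacobian and fixed batch size, no admissible isotropic CFM approaches optimal transport on all data.

Isotropy carries the planar obstruction into every dimension, through axially symmetric data.

> **Takeaway 3 (A use for backward lines).** Backward motion inside the slab enlarges the set of realizable families.

**Conclusion.** Helicity limits what one conditional flow can do across datasets, as orientation limits what it can do on one. The scope of the results is as follows. The constructions cover finite local families, so Proposition 4.2 and Theorem 5.1 are not claimed for the Brenier family itself. The constant in (3) is not explicit. The lower bounds require admissibility and say nothing about flows whose endpoint map exists only almost everywhere.

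## A Additional material for Section 3

### A.1 Assumptions

Let the marginals of $\gamma$ have densities, and let the superposition integrals converge absolutely. A CFM design is admissible at $\gamma$ if its global field $(J,p)$ satisfies the following.

1. It is $C^1$ in the open slab, and the flow $G_{s,t}$ of $v=J/p$ exists for all $s,t\in(0,1)$. The continuity equation then gives $(G_{s,t})_\#p_s=p_t$.
2. As $s\downarrow0$ and $t\uparrow1$, the maps $G_{s,t}$ converge locally uniformly on $\mathbb R^D$ to an injective $C^1$ map $F$.
3. $\int_0^1\!\int|J_t|\,dx\,dt<\infty$ and $\sup_{x,t}(1+|x|)^{D-2}p_t(x)<\infty$.

The limit in item 2 is the notion of transport map used in [1].

Suppose the marginals are in $\mathcal P$ and the design is the encoder–decoder. On each half of the path, the marginal is the law of $b_tK+s_tZ$. Here $K$ is bounded, $Z$ is an independent standard Gaussian, and $b_t,s_t$ are smooth with $s_t$ bounded below. The velocity is
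$$v_t(x)=\dot b_t\,k_t(x)+\frac{\dot s_t}{s_t}\big(x-b_tk_t(x)\big),\qquad k_t(x)=\mathbb E[K\mid b_tK+s_tZ=x].$$
Both $k_t$ and its gradient, a multiple of a conditional covariance, are bounded. So the design is admissible, and $P_i,Q_i$ are smooth and bi-Lipschitz. In the plane their angle functions are bounded. The same computation covers standard linear flow matching from $\varphi$ with independent pairing.

### A.2 Proof of Proposition 3.1

Every planar probability density $p$ satisfies
$$\int \frac{p(x')}{|x-x'|}\,dx'\le1+2\pi\sup p. \tag{4}$$
Hence (1) converges absolutely.

Let $X,X'$ be independent trajectories with marginals $p_t$. Almost surely they do not meet for $0<t<1$, and
$$\frac d{dt}\arg(X_t-X'_t)=\frac{(X_t-X_t')\times\big(v_t(X_t)-v_t(X'_t)\big)}{|X_t-X'_t|^2}.$$
By Fubini and symmetry, the total angle swept is integrable with mean $H(\gamma)$. The trajectories have finite length, so $X_0,X_0'$ exist and are independent source samples.

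Let $\theta_{s,t}(a,a')$ be the angle swept during $[s,t]$ by the trajectories through $a,a'$ at time $s$. It is continuous in all variables. By Assumption 2, $e^{i\theta_{s,t}}$ converges locally uniformly on $\{a\neq a'\}$. The parameter sets $\{s<\delta,\ t>1-\delta\}$ are connected, so $\theta_{s,t}$ itself converges locally uniformly, to a branch $\theta_F$. The total angle is therefore $\theta_F(X_0,X_0')$, which proves (1).

Finally,
$$\sum_i a_iJ_t^{\gamma_i}(x)\,p_t^{\gamma_i}(x')=\iint J_t^c(x)\,p_t^{c'}(x')\ d\Big(\sum_i a_i\,\gamma_i\otimes\gamma_i\Big)(c,c').$$
This gives the second claim. ∎

### A.3 A perfect group

A group is *perfect* if its commutators generate it. We use three classical theorems.

- **Thurston** [15, Ch. 5]. For $D\ge3$, the group $\mathcal G$ is perfect. (The flux homomorphism vanishes because $H^{D-1}_c(\mathbb R^D)=0$.)
- **Banyaga** [15, Ch. 4]. For $D=2$, write the generator $u_t$ of $g\in\mathcal G$ as $\varphi u_t=\nabla^\perp h_t$, with $h_t$ compactly supported. Then $\mathrm{Cal}(g)=\int_0^1\!\int h_t\varphi$ is a well-defined surjective homomorphism $\mathcal G\to\mathbb R$ with perfect kernel.
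- **Smale and Moser** [16, 17]. For $D=2$, every compactly supported $\varphi$-preserving diffeomorphism lies in $\mathcal G$.

Since $\Delta(\log|\cdot|*\varphi)=2\pi\varphi$, integration by parts in (1) shows that the mean angle swept by a compactly supported isotopy is $-4\pi\,\mathrm{Cal}(g)$. This is the formula of [11, 12].

In the plane we also need isotopies that turn at infinity. Let $\vartheta$ be the polar angle and $s=e^{-|x|^2/2}$, so that $\varphi\,dx=ds\,d\vartheta/2\pi$. Let $\mathfrak g$ be the space of smooth $\varphi$-preserving vector fields that, outside a compact set, equal
$$u(\vartheta)\,\partial_\vartheta-s\,u'(\vartheta)\,\partial_s,\qquad u\in\operatorname{span}\{1,\cos\vartheta,\sin\vartheta\}.$$
These fields grow at most linearly. Every such $u$ occurs, by cutting off the Hamiltonian $su(\vartheta)$. For time-dependent fields we use one compact set for all times.

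**Lemma A.1.** *For $D=2$ there is a perfect group $\mathcal K$ of time-one maps of time-dependent fields in $\mathfrak g$ that contains every $g\in\mathcal G$ with $W(g)\equiv0$.*

*Proof.* Near infinity, such a time-one map $g$ has the form $(\vartheta,s)\mapsto(f(\vartheta),s/f'(\vartheta))$. Here $f$ is the time-one map of $u_t$ on the real line, an element of $\widetilde{SL}_2(\mathbb R)$. The pairs $(g,f)$ form a group $\widehat{\mathcal G}$. It maps onto $\widetilde{SL}_2(\mathbb R)$ with kernel $\mathcal G$, by the Smale–Moser theorem.

The swept angle is the branch of $\theta_g(a,a')$ that tends to $f(\vartheta)-\vartheta$ as $a\to\infty$ in direction $\vartheta$. It therefore depends only on $(g,f)$. Its mean is a homomorphism $\widehat W:\widehat{\mathcal G}\to\mathbb R$ that equals $-4\pi\,\mathrm{Cal}$ on $\mathcal G$.

Since Cal is surjective, $\ker\widehat W$ still maps onto $\widetilde{SL}_2(\mathbb R)$, now with kernel $\ker\mathrm{Cal}$. Both groups are perfect, so $\ker\widehat W$ is perfect. Let $\mathcal K$ be its image under $(g,f)\mapsto g$.

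A full rigid turn has $g=\mathrm{id}$ and $\widehat W=2\pi$. Multiplying by its powers proves the last claim. ∎

For $D\ge3$, put $\mathcal K=\mathcal G$, and let $\mathfrak g$ be the compactly supported $\varphi$-preserving fields.

### A.4 Blocks

A *block* is a family of smooth divergence-free fields $E^c$ on $\mathbb R^D\times[0,1]$ with three properties:

- it equals $(0,\varphi)$ near $t=0$ and $t=1$;
- it is affine in finitely many bounded measurable functions $\ell(c)$;
- all lines of each $E^c$ run from the bottom to the top.

On dataset $i$, the global field is obtained by replacing each $\ell(c)$ with $\bar\ell_i=\int\ell\,d\gamma_i$.

We insert finitely many blocks between the encoder and the decoder, holding $\omega=\pi/2$ near the junctions and rescaling time. The result is a design. If the blocks together induce $g_i$ on dataset $i$, the design induces $Q_ig_iP_i$. The forward-only blocks below have Gaussian tails and smooth velocities of linear growth, so they preserve admissibility.

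**Twist blocks.** In the plane, put $m=1-e^{-|x|^2/2}$. Let $\psi(m,t)-m$ and $f(m,t)$ be smooth and compactly supported in $(0,1)^2$. Define
$$E[\psi,f]=\varphi\cdot\big(-\psi_t\,\partial_m+f\,\partial_\vartheta+\psi_m\,\partial_t\big),$$
where subscripts denote derivatives. This field is affine in $(\psi,f)$. It is divergence-free because $\varphi\,dx=dm\,d\vartheta/2\pi$. Its lines project to level curves of $\psi$.

**Lemma A.2.** *If $\psi$ has no critical point, all lines of $E[\psi,f]$ run from bottom to top. They induce the twist $(y,\vartheta)\mapsto(y,\vartheta+\Theta(y))$ in $\mathcal G$, where*
$$\Theta(y)=\int_{\{\psi=y\}}\frac{f}{|\nabla\psi|},\qquad W\equiv2\int_0^1y\,\Theta(y)\,dy=2\iint\psi f\,dm\,dt. \tag{5}$$

*Proof.* There is no interior extremum. So $0<\psi<1$ in the open square, and no level curve is closed. The level $y$ meets the boundary only at $(y,0)$ and $(y,1)$, so it is a single arc between them. This arc is traversed at speed $|\nabla\psi|$ while $\dot\vartheta=f$, which gives $\Theta$.

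Apply (1) to the flow that rotates the circle $m=y$ at angular speed $\Theta(y)$. Newton's formula
$$\int\frac{x-x'}{|x-x'|^2}\,\varphi(x')\,dx'=m(x)\,\frac{x}{|x|^2}$$
gives the first expression for $W$. The coarea formula gives the second. ∎

### A.5 Proof of Theorem 3.2

Necessity is Proposition 3.1. For sufficiency, let $\mathcal R$ be the set of tuples $(g_i)$ induced by concatenating the blocks below and their time reflections. It is a group.

**1. $\mathcal R$ contains $\mathcal K^n$.** The argument is Ribet's lemma on subgroups of a product of perfect groups. Lie brackets play a similar role in ensemble control [18].

Fix $i$. For a set $S$ of indices not containing $i$, let $N_S$ be the group of $i$-th entries of those tuples in $\mathcal R$ that equal the identity on $S$. Taking commutators of tuples gives
$$[N_S,N_{S'}]\subset N_{S\cup S'}.$$

For $j\ne i$, choose a bounded $\ell$ with $\bar\ell_i=1$ and $\bar\ell_j=0$. This is possible because $\gamma_i\neq\gamma_j$. Let $g\in\mathcal K$ be generated by $u_t\in\mathfrak g$, with $u_t=0$ near $t=0,1$. The block $(\ell(c)\,u_t\varphi,\ \varphi)$ shows that $g\in N_{\{j\}}$. Taking $\ell=1$ shows that $g\in N_\emptyset$.

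Since $\mathcal K$ is perfect, induction gives $\mathcal K\subset N_S$ for every $S$. Hence $\mathcal K^n\subset\mathcal R$, which proves the theorem for $D\ge3$.

**2. Every vector in $V$ is the winding vector of a tuple of twists in $\mathcal R$.** Let $D=2$. Fix a nonzero $f_0\in C_c^\infty((0,1)^2)$ that is odd about $t=\frac12$. For bounded $\ell,\ell'$, take
$$\psi=m+\varepsilon\,\ell(c)f_0,\qquad f=\frac{\ell'(c)f_0}{2\varepsilon\iint f_0^2}.$$
For small $\varepsilon$ we have $\psi_m>0$, so the block is forward-only. By (5), its winding on dataset $i$ is $\bar\ell_i\bar\ell'_i$.

A vector $a$ is orthogonal to all the vectors $(\bar\ell_i\bar\ell_i')_i$ exactly when $\sum a_i\gamma_i\otimes\gamma_i=0$. These vectors therefore span $V$. They can be rescaled through $\ell'$, and windings add under concatenation.

**3. Conclusion.** Angles add under composition, so
$$W(G_i)\equiv W(Q_iP_i)+W(g_i).$$
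The family $(Q_iP_i)$ is balanced by Proposition 3.1. If $(G_i)$ is balanced too, step 2 gives $(\tau_i)\in\mathcal R$ with $W(\tau_i)\equiv W(g_i)$. Then $g_i\tau_i^{-1}\in\mathcal K$ by Lemma A.1, and step 1 gives $(g_i)\in\mathcal R$. ∎

## B Additional material for Section 4

### B.1 Reduction to two coordinates

The Brenier map $G$ between smooth positive densities on $\mathbb R^D$ is a smooth diffeomorphism [19]. For source $\varphi$ and a target in $\mathcal P$, it also satisfies $\nabla G\in L^1(\varphi)$. Indeed, $\nabla G$ is positive semidefinite, so $|\nabla G|\le\operatorname{div}G$. Integration by parts against cutoffs bounds $\int\varphi\operatorname{div}G$ by a multiple of $\|G\|_2$.

For $D=2$, put $\Omega=\mathbb R^2$ and $\nu=\varphi$.

For $D\ge3$, we use targets invariant under the group $O(D-1)$ that fixes the first axis. Put $\Omega=\{x_1e_1+re_2:r>0\}$. Let $\nu$ be the image of $\varphi$ under the 1-Lipschitz quotient map $x\mapsto(x_1,|(x_2,\dots,x_D)|)$. The global fields are equivariant by isotropy, and the Brenier maps by uniqueness.

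An equivariant map preserves the plane of $e_1,e_2$, which is the fixed set of $O(D-2)$. If it is injective, it sends no point of $\Omega$ to the axis, since the mirror point would have the same image. The flows preserve $\Omega$ because the axis is invariant, so their limit $F$ does too. The map $G$ preserves $\Omega$ by monotonicity, applied to mirror points.

The restriction of $G$ to $\Omega$ is the gradient of a convex function, so it is the planar Brenier map from $\nu$. The reduced field is a constant multiple of $r^{D-2}(J,p)|_\Omega$. It is linear in $\gamma$, and by Assumption 3 it has bounded density and integrable current. The proof of Proposition 3.1 therefore applies on $\Omega$.

Restriction preserves $\|F-G\|_2$ and does not increase $\|\nabla F\|_2$. From now on, $W$ refers to maps on $(\Omega,\nu)$. In every dimension, $\nu$ is a product of two log-concave laws, and the first is $\mathcal N(0,1)$.

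### B.2 Brenier maps are unbalanced

**Lemma B.1.** *For every $N\ge1$ there are two laws $\mu^\pm$ and an arithmetic progression $w_0,\dots,w_N$ in $(0,1)$ with the following property. The mixtures $w_j\mu^-+(1-w_j)\mu^+$ lie in $\mathcal P$, are $O(D-1)$-invariant if $D\geq3$, and have Brenier maps satisfying*
$$\sum_{j=0}^N(-1)^j\binom NjW(G_j)\not\equiv0 .$$

*Proof.* For a nonatomic planar law $\mu$ with finite second moment, let $G$ be the Brenier map from $\nu$. Put
$$h(\mu)=\mathbb E\operatorname{Arg}\frac{G(A)-G(A')}{A-A'} .$$
By monotonicity, the principal argument lies in $[-\frac\pi2,\frac\pi2]$. Thus $h(\mu)\equiv W(G)$ whenever $G$ is continuous and injective.

The functional $h$ is continuous on nonatomic laws for the 2-Wasserstein distance. Indeed, the unique optimal plans converge weakly [20, Thm. 5.20]. The integrand is bounded, and it is continuous almost everywhere for the limit.

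*A degenerate family.* Let $\kappa_R^-$ and $\kappa_R^+$ be uniform on the segments
$$\{(-R+s,\,1+s):0\le s\le1\},\qquad\{(R-s,\,1+s):0\le s\le1\}.$$
We compute $h_\infty(w)=\lim_{R\to\infty}h\big(w\kappa_R^-+(1-w)\kappa_R^+\big)$.

Let $L_R$ be the set sent to the left segment. Put $L=\{a_1<\Phi^{-1}(w)\}$, where $\Phi$ is the standard normal distribution function. For $a\in L_R\setminus L$ and $a'\in L\setminus L_R$, monotonicity gives
$$0\le a_1-a_1'\le 2|a-a'|/R .$$
The $\nu\otimes\nu$-probability of this inequality tends to zero. The two sets have equal mass, so $\nu(L_R\triangle L)\to0$.

Write $d=A-A'$ and $\beta=\arctan(d_2/d_1)$. The variable $d_2$ is symmetric and independent of $(A_1,A_1')$, so in the limit we may average over $\pm\beta$. There are three cases.

- If the two points go to different segments, the angle tends to $-\beta$. Its average is $0$.
- If both go left, their image difference is parallel to $(1,1)$, with its sign fixed by monotonicity. The angle is $\frac\pi4-\beta-\pi\mathbf 1_{\beta<-\pi/4}$. Its average is $\frac\pi4\operatorname{sgn}(|d_1|-|d_2|)$.
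- If both go right, the average has the opposite sign.

Therefore
$$h_\infty(w)=\frac\pi4\,\mathbb E\Big[\big(\mathbf 1_L(A)+\mathbf 1_L(A')-1\big)\operatorname{sgn}(|d_1|-|d_2|)\Big].$$
Differentiating gives
$$h_\infty'(w)=\frac\pi2-\pi\,q\big(\Phi^{-1}(w)\big),\qquad q(s)=\mathbb P\big(|s-A_1'|<|d_2|\big).$$

As $s\to-\infty$, we have $q(s)\to0$, while
$$\frac{q(s)}{\Phi(s)}\ge\mathbb P(|d_2|>1)\,\frac{\Phi(s+1)-\Phi(s)}{\Phi(s)}\longrightarrow\infty .$$
So $q(\Phi^{-1}(w))$ tends to zero as $w\to0$ but is not $O(w)$. Hence $h_\infty$ is not a polynomial.

*Smoothing.* A continuous function whose $N$-th differences all vanish is a polynomial. Some $N$-th difference of $h_\infty$ is therefore nonzero. By shrinking the step continuously, we can make its absolute value lie in $(0,\pi)$. This remains true for a large finite $R$.

For $D\ge3$, lift $\kappa_R^\pm$ to invariant laws on $\mathbb R^D$. Then convolve both laws with $\mathcal N(0,\sigma^2I)$ to obtain $\mu^\pm$. For small $\sigma$, continuity of $h$ preserves the conclusion. ∎

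### B.3 Stability of the mean winding

**Lemma B.2.** *Let $G$ and $F_k$ be injective $C^1$ maps on $\Omega$ with integrable angle functions. Suppose they all send $\nu$ to the same density $\mu\le M$, and that $\nabla G\in L^1(\nu)$. If*
$$\|F_k-G\|_{L^2(\nu)}\,\|\nabla F_k\|_{L^2(\nu)}\to0,$$
*then $W(F_k)\to W(G)$ in $\mathbb R/2\pi\mathbb Z$.*

*Proof.* Terms with $F_k=G$ need no argument. We discard them and drop the index $k$.

*A Poincaré inequality.* A log-concave density $\rho$ on the line, with distribution function $\Psi$, satisfies $\Psi(1-\Psi)\le C\rho$. For independent samples $Y,Y'$ it follows that
$$\mathbb E|f(Y)-f(Y')|\le2\int|f'|\,\Psi(1-\Psi)\le 2C\,\mathbb E|f'(Y)|.$$
Resampling one coordinate at a time gives, for both $\nu$ and $\nu\otimes\nu$,
$$\mathbb E|f-\mathbb Ef|\le C\,\mathbb E|\nabla f|. \tag{6}$$
For $\nu\otimes\nu$ it suffices that $f$ be $C^1$ off the diagonal, since almost every coordinate line misses the diagonal.

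Applied to $F$, inequality (6) bounds $\|\nabla F\|_2$ below in terms of $\mu$. Thus $u=|F-G|\to0$ in $L^2(\nu)$.

*The angle difference.* Put $\delta=\theta_F-\theta_G$ and $\Delta F=F(a)-F(a')$, and define $\Delta G$ likewise. Then
$$|e^{i\delta}-1|\le\frac{2\,\big(u(a)+u(a')\big)}{\max(|\Delta F|,|\Delta G|)} . \tag{7}$$
In particular, $e^{i\delta}\to1$ in probability. It remains to rule out transitions between different multiples of $2\pi$. In the manner of Modica and Mortola, we estimate the gradient of $\delta-\sin\delta$:
$$|\nabla(\delta-\sin\delta)|\le(1-\cos\delta)\left(\frac{|\nabla F(a)|+|\nabla F(a')|}{|\Delta F|}+\frac{|\nabla G(a)|+|\nabla G(a')|}{|\Delta G|}\right).$$
The second fraction is integrable by (4). Its contribution to the expectation tends to zero by dominated convergence.

For the first fraction, define $k_b(y)=|y|^{-1}\min(1,b^2/|y|^2)$. This kernel is radially decreasing, with integral $4\pi b$. By (7),
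$$\frac{1-\cos\delta}{|\Delta F|}\le4k_{u(a)}(\Delta F)+4k_{u(a')}(\Delta F).$$
By symmetry, two terms remain. Integrating in $A'$ bounds the first:
$$\mathbb E\big[|\nabla F(A)|\,k_{u(A)}(\Delta F)\big]\le4\pi M\,\|u\|_2\|\nabla F\|_2 .$$

For the second, let $\zeta$ be the density of $F_\#(|\nabla F|\,\nu)$. It satisfies $\|\zeta\|_{L^2(dy)}\le\sqrt M\,\|\nabla F\|_2$. The Hardy–Littlewood maximal operator $\mathcal M$ is bounded on $L^2(dy)$, and $k_b*\zeta\le4\pi b\,\mathcal M\zeta$ [21, Chs. I and III]. Integrating in $A$ gives
$$\mathbb E\big[|\nabla F(A)|\,k_{u(A')}(\Delta F)\big]\le4\pi\,\mathbb E\big[u(A')\,\mathcal M\zeta(F(A'))\big]\le CM\,\|u\|_2\|\nabla F\|_2 .$$

Thus $\mathbb E|\nabla(\delta-\sin\delta)|\to0$. Since also $\mathbb E|\sin\delta|\to0$, inequality (6) gives $\mathbb E|\delta-\mathbb E\delta|\to0$. Finally,
$$|e^{i\mathbb E\delta}-1|\le\mathbb E|\delta-\mathbb E\delta|+\mathbb E|e^{i\delta}-1|\longrightarrow0 .\qquad∎$$

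### B.4 Proof of Theorem 4.1

Take the targets of Lemma B.1 with $N=2B+1$. Their reduced densities are bounded.

A pairing of batch size $B$ gives a coupling $\gamma_w$ that is a polynomial of degree at most $B$ in $w$. Hence $\gamma_w\otimes\gamma_w$ has degree at most $2B$, and its $N$-th difference vanishes. By Proposition 3.1, every design and pairing allowed in the theorem satisfy
$$\sum_{j=0}^N(-1)^j\binom NjW(F_j)\equiv0 .$$

Suppose no constant $c>0$ works. Then the left side of (3) tends to zero along some sequence of designs and pairings. By Lemma B.2, the displayed relation passes to the maps $G_j$, because its coefficients are integers. This contradicts Lemma B.1. ∎

### B.5 Proof of Proposition 4.2

Consider a twist whose angle $\Theta$ equals $2\pi$ on $[0,y]$, equals $0$ on $[y+\delta,1)$, and decreases between them along a fixed rescaled smooth profile. It is the identity outside an annulus of Gaussian mass $\delta$. Its mean winding $2\int_0^1 m\,\Theta(m)\,dm$ is continuous in $y$ and lies between $2\pi y^2$ and $2\pi(y+\delta)^2$.

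For small $\delta$, we can therefore choose such a twist $\tau_i$ with $W(g_i\tau_i)\equiv0$, keeping $y$ in a fixed compact subset of $(0,1)$. If $W(g_i)\equiv0$, we take $\tau_i=\mathrm{id}$. In both cases, $|\nabla\tau_i|\le C/\delta$.

By Theorem 3.2, one design realizes the maps $F_i=Q_ig_i\tau_iP_i$. The factors $P_i,g_i,Q_i$ are Lipschitz, so
$$\|F_i-G_i\|_2^2\le C\delta,\qquad\|\nabla F_i\|_2^2\le C/\delta .$$
Take $\delta=\varepsilon^2/C$. The lower bound follows as in Appendix B.4, using the relation (2). ∎

## C Additional material for Section 5

We build a block that changes the winding on one dataset, modulo $V$. The cancellation by mirror symmetry comes from Wilson's plug [22]; see [23] for volume-preserving plugs. Here the plug has to appear only after superposition, and only on the chosen dataset.

### C.1 A plug for one dataset

**Lemma C.1.** *For every $i$ and $\alpha\neq0$ there is a block whose global fields are nowhere zero and induce twists $\tau_j\in\mathcal G$ off the circle $m=\frac12$, with*
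$$(W(\tau_j))_j\in-\alpha\,\mathbf e_i+V+2\pi\mathbb Z^n .$$

*Proof.*

*A statistic of the data.* Choose a finite measurable partition on which the $\gamma_j$ have distinct weight vectors and $\gamma_i$ charges at least two cells. Consider functions $\ell$ that are constant on cells and have $\bar\ell_i=0$. A generic one has no zero value and has $\bar\ell_j\ne0$ for all $j\ne i$. After scaling, there is $\eta>0$ with
$$\eta\le|\ell(c)|\le1\quad\text{for all }c,\qquad|\bar\ell_j|\ge\eta\quad\text{for }j\ne i .$$

*The stream function.* Put $\xi=m-\frac12$, $z=t-\frac12$ and $r=\xi^2/3+z^2$. Choose a smooth nondecreasing $\beta$ with $\beta(r)=r$ for $r\le r_0$ and $\beta(r)=1$ for $r\ge\frac1{100}$, where $r_0>0$ is small. Let $\chi=\chi(r)$ be a smooth cutoff supported in $\{r<r_0\}$ and equal to $1$ on $\{r\le r_0/2\}$. For $|\lambda|\le1$, define
$$\psi_\lambda=\tfrac12+\xi\,\beta(r)+\chi\cdot(\varepsilon\lambda z-\delta^2\xi).$$

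The $\xi$-derivative of $\xi\beta(r)$ is positive away from the centre. So for small $\varepsilon$ and $\delta$, we have $\partial_\xi\psi_\lambda>0$ on $\{r\ge r_0/2\}$. On $\{r\le r_0/2\}$,
$$\partial_\xi\psi_\lambda=\xi^2+z^2-\delta^2,\qquad\partial_z\psi_\lambda=2\xi z+\varepsilon\lambda .$$
Require also that $\delta^2<\min(\varepsilon\eta,\,r_0/2)$. Where the first derivative vanishes, $|2\xi z|\le\delta^2$. Hence $\psi_\lambda$ has no critical point when $|\lambda|\ge\eta$.

For $\lambda=0$ there are four critical points. The points $(\pm\delta,0)$ lie inside the ellipse $O=\{r<\delta^2\}$, and the points $(0,\pm\delta)$ lie on its boundary. On that boundary, $\psi_0=\frac12$.

*The block.* Choose $f_0\in C_c^\infty(O)$ that is even in each variable, positive at $(\pm\delta,0)$, and has integral $1$. Put
$$f=z\chi+\alpha f_0,\qquad E^c=E[\psi_{\ell(c)},f].$$
By Lemma A.2, every line of every $E^c$ runs from bottom to top, so this is a block. Its global field on dataset $j$ is $E[\psi_{\bar\ell_j},f]$. None of these fields vanishes, because $f\ne0$ at the four critical points of $\psi_0$.

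*Datasets $j\ne i$.* Lemma A.2 applies. The function $\psi_0-\frac12$ is odd in $\xi$ and even in $z$, so (5) gives
$$W(\tau_j)\equiv\alpha+b\,\bar\ell_j,\qquad b=2\varepsilon\iint\chi^2z^2 .$$

*Dataset $i$.* Let $y\in(0,1)$ with $y\ne\frac12$. The set $\{\psi_0=y\}\setminus O$ avoids $\overline O$ and contains no critical point. It is therefore a compact one-dimensional manifold whose only boundary points are $(y,0)$ and $(y,1)$. The line entering at $m=y$ follows the arc joining these points.

This arc is symmetric under $z\mapsto-z$ and avoids the support of $f_0$. Since $z\chi/|\nabla\psi_0|$ is odd in $z$, the total rotation along it is zero. Thus $\tau_i=\mathrm{id}$.

The winding vector is therefore $(\alpha+b\bar\ell_j)_j-\alpha\,\mathbf e_i$. Its first term lies in $V$, by step 2 of Appendix A.5 applied to the functions $\alpha+b\ell$ and $1$. ∎

### C.2 Proof of Theorem 5.1

For each $i$ with $W(g_i)\not\equiv0$, take the block of Lemma C.1 with $\alpha\equiv-W(g_i)$, and concatenate these blocks. Twists preserve $m$. So, off the circle $m=\frac12$, the concatenation induces twists $\tau_j$ with
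$$\big(W(g_j\tau_j^{-1})\big)_j\in V+2\pi\mathbb Z^n .$$

By Appendix A.5, further forward-only blocks induce the maps $g_j\tau_j^{-1}$. Place all the blocks between the encoder and the decoder. Properties 1 and 2 hold on each piece, and hence for the whole design. For every $x$ outside the closed curve $P_j^{-1}(\{m=\frac12\})$, the line on dataset $j$ ends at $Q_jg_jP_j(x)=G_j(x)$. ∎
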